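# A Short Convergence Proof for Nonmonotone Coderivative-Based Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coderivative-based Newton methods minimize $C^{1,1}$ functions at a superlinear rate, but their convergence proofs draw on much of second-order variational analysis. We give a short proof of global and superlinear convergence for the nonmonotone method of Kazemdehbashi, Liu and Mordukhovich, with exact or inexact generalized Hessians. It rests on two observations: metric regularity keeps the eigenvalues of limiting Hessians away from zero, and the semismooth$^*$ property yields an asymptotic Euler identity. The rate holds for every Armijo constant below $1/2$, without directional differentiability. Two counterexamples show that the original statements need the parameter restrictions we impose. Tilt stability of the limit follows at once for the exact method. For the inexact method we prove it only under an additional hypothesis, at a step where the original proof has a gap.

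## 1 Introduction

Newton's method for the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n$$
requires second derivatives, which many objectives in statistics and machine learning lack. Often $f$ is only of class $C^{1,1}$, that is, differentiable with a locally Lipschitz gradient. The semismooth Newton method [10, 13] then replaces the Hessian by an element of Clarke's generalized Jacobian of $\nabla f$.

A more recent approach uses the coderivative of $\nabla f$. Mordukhovich and Sarabi [11] analyzed a local method of this kind. It was globalized by an Armijo line search in [9] and by a Wolfe line search in [1]. Kazemdehbashi, Liu and Mordukhovich [8] combined these strategies in a Hybrid Adaptive Nonmonotone (HAN) line search. Their Nonmonotone Coderivative-based Newton (NCN) method also allows adaptive regularization and inexact second-order information.

The main result of [8] consists of its Propositions 4.1 and 4.2. The first asserts that $\nabla f(x_k)\to0$ if the initial level set is bounded and the approximate generalized Hessians are positive semidefinite. The second assumes that $\nabla f$ is semismooth$^*$ at an accumulation point $\bar x$ and metrically regular around it, and that the Hessian error is $o(\|x_k-\bar x\|)$. It asserts that $\bar x$ is tilt-stable, and that $x_k\to\bar x$ Q-superlinearly in either of two cases:

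- (i) $\nabla f$ is directionally differentiable at $\bar x$;
- (ii) the line search constants satisfy $c<1/(4l\kappa)$ and $c'>1-\kappa/l$, where $l$ and $\kappa$ are Lipschitz and metric regularity moduli of $\nabla f$.

The proofs in [1, 8, 9] follow a common route. Directions exist by coderivative criteria for maximal monotonicity and strong metric regularity. Tilt stability comes from [2, Theorem 4.13], and its second-order characterizations are combined with coderivative subadditivity to estimate the step. Acceptance of the unit step is then checked separately in the two cases, using Facchinei's theorem [3] in the first.

Our proof needs none of these results. First, directions come from a positive definite linear system. Second, an eigenvalue gap gives uniform positive definiteness directly at the iterates, so the rate does not depend on tilt stability. Third, an Euler identity shows that the unit step is accepted for all $c<1/2$ and $c'\in(c,1)$, which removes the alternative (i)/(ii). The Hessian error need only tend to zero.

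Besides these improvements, our statements differ from those of [8] in three ways.

1. We assume $c<1/2$. This follows from (ii). In case (i) it is used in [8, Proposition B.1] but omitted from the main statement, which fails without it (Example A.2).
2. If the regularization exponent is $p=1$ and the search is nonmonotone, accumulation points need not be stationary, contrary to [8] (Example A.1). In this case we show that some accumulation point is stationary, and we prove the rate at stationary ones.
3. We prove tilt stability in full for the exact method. For the inexact method we need any one of the three conditions in Proposition 4.4. Without them we neither prove nor disprove this assertion. The argument for it in [8] has a gap, described at the end of Section 4.

Section 2 contains the two observations behind the proof. Section 3 recalls the method and shows that it is well defined. Section 4 proves convergence, and Section 5 concludes. The appendices hold the counterexamples and two supplementary cases of tilt stability; the convergence proofs do not use them.

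## 2 Tools of Variational Analysis

We write $\mathbb B_r(x)$ for a closed ball, $\operatorname{co}$ for the convex hull and $d_H$ for the Hausdorff distance. Let $f$ be of class $C^{1,1}$. Its *generalized Hessian* is the coderivative
$$D^*\nabla f(x)(u):=\{v\mid (v,-u)\in N_{\operatorname{gph}\nabla f}(x,\nabla f(x))\},$$
where $N$ is the limiting normal cone. It has closed values and is positively homogeneous in $u$. It is *positive semidefinite* if $\langle v,u\rangle\ge0$ whenever $v\in D^*\nabla f(x)(u)$.

Let $\overline\nabla^2f(x)$ be the set of *limiting Hessians*, the limits of $\nabla^2f(y_j)$ along points $y_j\to x$ where $\nabla f$ is differentiable. These matrices are symmetric. The mapping $\overline\nabla^2f$ is locally bounded, has closed graph, and has nonempty values by Rademacher's theorem.

We use two standard facts. The first is
$$\{Hu\mid H\in\overline\nabla^2f(x)\}\subset D^*\nabla f(x)(u)\subset\{Hu\mid H\in\operatorname{co}\overline\nabla^2f(x)\};\tag{2.1}$$
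see [14, Theorem 9.62] and [5, Section 2]. The second may be taken as a definition: by [5, Proposition 3.7], $\nabla f$ is *semismooth*$^*$ at $\bar x$ if and only if
$$\nabla f(x)-\nabla f(\bar x)-H(x-\bar x)=o(\|x-\bar x\|)\quad\text{as }x\to\bar x,\tag{2.2}$$
uniformly in $H\in\operatorname{co}\overline\nabla^2f(x)$.

The gradient is *metrically regular* around $\bar x$ with modulus $\kappa>0$ if
$$\operatorname{dist}\big(x;(\nabla f)^{-1}(v)\big)\le\kappa\|v-\nabla f(x)\|$$
for all $(x,v)$ near $(\bar x,\nabla f(\bar x))$. The point $\bar x$ is a *tilt-stable local minimizer* with modulus $\kappa$ if, for some $r>0$, the mapping $v\mapsto\operatorname{argmin}\{f(x)-\langle v,x\rangle\mid x\in\mathbb B_r(\bar x)\}$ is single-valued and $\kappa$-Lipschitz near $0$ and sends $0$ to $\bar x$.

**Lemma 2.1 (Eigenvalue gap).** *Let $\nabla f$ be metrically regular around $\bar x$ with modulus $\kappa$. For $x$ near $\bar x$, no matrix in $\overline\nabla^2f(x)$ has an eigenvalue in $(-1/\kappa,1/\kappa)$.*

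*Proof.* For $x$ near $\bar x$, $v\in\mathbb R^n$ and small $t>0$, metric regularity gives a point $x_t$ with
$$\nabla f(x_t)=\nabla f(x)+tv,\qquad\|x_t-x\|\le\kappa t\|v\|.\tag{2.3}$$
If $\nabla^2f(x)$ exists, any cluster point $u$ of $(x_t-x)/t$ as $t\downarrow0$ satisfies $\nabla^2f(x)u=v$ and $\|u\|\le\kappa\|v\|$. Hence $\nabla^2f(x)$ has an inverse of norm at most $\kappa$. The resulting eigenvalue gap passes to limits. ∎

A positively homogeneous function of degree two satisfies Euler's identity $2f(x)=\langle\nabla f(x),x\rangle$. The next lemma is an asymptotic version. For semismooth gradients it follows from the second-order expansion underlying [3]. The proof below needs no directional derivatives.

**Lemma 2.2 (Asymptotic Euler identity).** *If $\nabla f(\bar x)=0$ and (2.2) holds, then*
$$f(x)-f(\bar x)=\tfrac12\langle\nabla f(x),x-\bar x\rangle+o(\|x-\bar x\|^2).$$

*Proof.* The function $\psi(x):=\langle\nabla f(x),x-\bar x\rangle-2(f(x)-f(\bar x))$ is locally Lipschitz and vanishes at $\bar x$. Wherever $\nabla^2f(x)$ exists, hence almost everywhere, (2.2) gives
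$$\nabla\psi(x)=\nabla^2f(x)(x-\bar x)-\nabla f(x)=o(\|x-\bar x\|).$$
Thus the Lipschitz constant of $\psi$ on $\mathbb B_r(\bar x)$ is $o(r)$, and $|\psi|=o(r^2)$ on that ball. ∎

## 3 Nonmonotone Coderivative-Based Newton Method

Fix $x_0$ and put $\Omega:=\{x\mid f(x)\le f(x_0)\}$. Second-order information comes from a $C^{1,1}$ function $\hat f$, and the method is *exact* if $\hat f=f$. As in [8], we assume throughout that $D^*\nabla\hat f(x)$ is positive semidefinite for all $x\in\Omega$. For an iterate $x_k$ and a direction $d_k$, write
$$g_k:=\nabla f(x_k),\qquad t_k:=-\langle g_k,d_k\rangle.$$

### 3.1 The HAN line search

The parameters are $0<c<c'<1$, $0<\beta<1<\gamma$, thresholds $0\le C_2\le C_1\le1$, and integers $M_1,M_2,S\ge0$. The memory $M(\alpha)$ equals $0$ for $\alpha>C_1$, equals $M_1$ for $C_2<\alpha\le C_1$, and equals $M_2$ for $\alpha\le C_2$. The two tests are
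$$f(x_k+\alpha d_k)\le\max_{0\le j\le\min\{k,M(\alpha)\}}f(x_{k-j})-c\alpha t_k,\tag{3.1}$$
$$\langle\nabla f(x_k+\alpha d_k),d_k\rangle\ge-c't_k.\tag{3.2}$$

The search [8, Algorithm 4] starts at $\alpha=1$ and repeats the following step. If (3.1) fails, it multiplies $\alpha$ by $\beta$. If (3.1) holds, $\alpha\le C_2$, (3.2) fails, and fewer than $S$ expansions have occurred, it expands $\alpha$ by the factor $\gamma$. Otherwise it returns $\alpha_k:=\alpha$.

Let $M:=\max_{\alpha>0}M(\alpha)$ and $F_k:=\max_{0\le j\le\min\{k,M\}}f(x_{k-j})$. The *Armijo inequality* $f(x_k+\alpha d_k)\le f(x_k)-c\alpha t_k$ implies (3.1). We need only three properties of the search.

- **(H1)** The returned step satisfies $f(x_k+\alpha_kd_k)\le F_k-c\alpha_kt_k$.
- **(H2)** If the Armijo inequality holds on $(0,a]$, the search terminates with $\min\{1,\beta a\}\le\alpha_k\le\gamma^S$. Indeed, only steps larger than $a$ are reduced, and there are at most $S$ expansions.
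- **(H3)** If $\alpha=1$ satisfies the Armijo inequality and (3.2), then $\alpha_k=1$.

### 3.2 Algorithm description

**NCN algorithm** [8, Algorithm 2]. Fix $q>0$, $p\in(0,1]$ and $0<\eta_1<1<\eta_2$. For $k=0,1,\dots$:

1. If $g_k=0$, stop.
2. Set $\mu_k:=\theta_kq\|g_k\|^p$ with $\theta_k\in\{\eta_1,1,\eta_2\}$, choose a symmetric matrix $R_k\succ0$, and find $d_k$ with
$$-g_k\in D^*\nabla\hat f(x_k)(d_k)+\mu_kR_kd_k.\tag{3.3}$$
3. Compute $\alpha_k$ by the HAN line search and set $x_{k+1}:=x_k+\alpha_kd_k$.

Any choice of $\theta_k$ is allowed, so both adaptive strategies of [8] are covered. We form $\mu_k$ from the current gradient, as in the algorithm and proofs of [8]; the formulas in its Section 3.3 carry a shifted index.

The eigenvalues of all $R_k$ are assumed to lie in one compact subset of $(0,\infty)$. This is explicit in [1] and implicit in the proofs of [8]. Hence there are constants $m_1,m_2>0$ with
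$$m_1\|g_k\|^pI\preceq\mu_kR_k\preceq m_2\|g_k\|^pI.\tag{3.4}$$

**Proposition 3.1 (Well-posedness).** *The algorithm is well defined and its iterates lie in $\Omega$. Every solution of (3.3) satisfies*
$$(\hat H_k+\mu_kR_k)d_k=-g_k,\qquad t_k\ge m_1\|g_k\|^p\|d_k\|^2>0\tag{3.5}$$
*for some positive semidefinite $\hat H_k\in\operatorname{co}\overline\nabla^2\hat f(x_k)$.*

*Proof.* Suppose that $x_0,\dots,x_k\in\Omega$ and $g_k\ne0$. By the first inclusion in (2.1), every $H\in\overline\nabla^2\hat f(x_k)$ is positive semidefinite, and $-(H+\mu_kR_k)^{-1}g_k$ solves (3.3). By the second inclusion and (3.4), every solution satisfies (3.5). Since $t_k>0$, the Armijo inequality holds for small $\alpha$. The search therefore terminates by (H2), and $x_{k+1}\in\Omega$ by (H1). ∎

## 4 Convergence Analysis

If the algorithm stops, it has reached a stationary point, so we assume that $g_k\ne0$ for all $k$. The first proof uses the backward induction of Grippo, Lampariello and Lucidi [6].

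**Proposition 4.1 (Global convergence).** *Let $\Omega$ be bounded. Then $\min_{k\le i\le k+M}\|g_i\|\to0$, so $\{x_k\}$ has a stationary accumulation point. If $p<1$ or $M=0$, then $g_k\to0$, so every accumulation point is stationary.*

*Proof.* Since $\Omega$ is compact, the gradients $g_k$ are bounded and the matrices $\hat H_k+\mu_kR_k$ have norm at most some $b$. By (3.5),
$$t_k\ge\|g_k\|^2/b,\qquad\|d_k\|\le\|g_k\|^{1-p}/m_1.\tag{4.1}$$
Let $L>0$ be a Lipschitz constant of $\nabla f$ on a ball containing all segments $[x_k,x_k+d_k]$. For $0<\alpha\le1$, the descent lemma and (3.5) give
$$f(x_k+\alpha d_k)\le f(x_k)-\alpha t_k\Big(1-\frac{L\alpha}{2m_1\|g_k\|^p}\Big).$$
Choose $0<a\le2(1-c)m_1/L$ with $a\|g_k\|^p\le1$ for all $k$. The Armijo inequality then holds on $(0,a\|g_k\|^p]$. By (H1), (H2) and (4.1),
$$f(x_{k+1})\le F_k-\sigma\|g_k\|^{2+p},\qquad\sigma:=c\beta a/b.\tag{4.2}$$
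Hence $F_k$ is nonincreasing and has a finite limit $F$.

Choose $\ell(k)\in\{k+1,\dots,k+M+1\}$ with $f(x_{\ell(k)})=F_{k+M+1}$. For fixed $j\ge0$, inequality (4.2) shows that
$$f(x_{\ell(k)-j})\to F\quad\Longrightarrow\quad g_{\ell(k)-j-1}\to0.$$
The premise holds for $j=0$. This proves the first assertion and the case $M=0$.

Let $p<1$. By (H2) and (4.1), $\|x_{i+1}-x_i\|\le\gamma^S\|g_i\|^{1-p}/m_1$. As $f$ is uniformly continuous on $\Omega$, the premise for $j$ therefore implies the premise for $j+1$. By induction, $g_{\ell(k)-j}\to0$ for $j=1,\dots,M+1$. Since $k$ is one of these $M+1$ indices, $g_k\to0$. ∎

We measure the error in the second-order information by
$$e(x):=\sup_{\|u\|=1}d_H\big(D^*\nabla\hat f(x)(u),\,D^*\nabla f(x)(u)\big).$$

**Proposition 4.2 (Superlinear local convergence rate).** *Let $c<1/2$, and let $\bar x$ be a stationary accumulation point of $\{x_k\}$. Assume that $\nabla f$ is semismooth$^*$ at $\bar x$ and metrically regular around $\bar x$ with modulus $\kappa$. Assume also that*
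$$e(x_k)\to0\quad\text{along every subsequence converging to }\bar x.\tag{4.3}$$
*Then $\alpha_k=1$ for all large $k$, and the whole sequence converges to $\bar x$ Q-superlinearly.*

The hypothesis $e(x_k)=o(\|x_k-\bar x\|)$ of [8] implies (4.3). Condition (ii) implies $c<1/4$, because $l\kappa\ge1$ by Lemma 2.1.

*Proof.* Put $r_k:=\|x_k-\bar x\|$, which is positive since $g_k\neq0$, and put $w_k:=x_k+d_k-\bar x$. In Claims 2 and 3, limits are taken along an arbitrary subsequence with $r_k\to0$.

**Claim 1.** *If $x\in\Omega$ is near $\bar x$ and $e(x)<1/\kappa$, then $H\succeq I/\kappa$ for all $H\in\operatorname{co}\overline\nabla^2f(x)$.*

Let $H\in\overline\nabla^2f(x)$ and $\|u\|=1$. By (2.1), $Hu$ lies within $e(x)$ of $D^*\nabla\hat f(x)(u)$. Hence $\langle Hu,u\rangle\ge-e(x)>-1/\kappa$. Lemma 2.1 now forces $H\succeq I/\kappa$, and convex combinations preserve this inequality.

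**Claim 2.** *We have $w_k=o(r_k)$.*

This is the usual semismooth Newton estimate [10, 13]. By (3.3) and positive homogeneity, $-g_k-\mu_kR_kd_k$ lies within $e(x_k)\|d_k\|$ of $D^*\nabla f(x_k)(d_k)$. So (2.1) and (3.4) give $H_k\in\operatorname{co}\overline\nabla^2f(x_k)$ with
$$\|g_k+H_kd_k\|\le\big(e(x_k)+m_2\|g_k\|^p\big)\|d_k\|=o(\|d_k\|).\tag{4.4}$$
By (2.2), $g_k-H_k(x_k-\bar x)=o(r_k)$. Subtracting gives $H_kw_k=o(\|d_k\|+r_k)$. Claim 1 and the bound $\|d_k\|\le\|w_k\|+r_k$ then yield
$$\|w_k\|\le\kappa\|H_kw_k\|=o(\|w_k\|+r_k),$$
which proves the claim.

**Claim 3.** *Eventually $\alpha_k=1$.*

We have $g_k=O(r_k)$ and $d_k=-(x_k-\bar x)+o(r_k)$. By (2.2) and Claim 1,
$$t_k=\langle g_k,x_k-\bar x\rangle+o(r_k^2)\ge r_k^2/\kappa+o(r_k^2).$$
Thus every $o(r_k^2)$ term is $o(t_k)$, and Lemma 2.2 gives $f(x_k)-f(\bar x)=t_k/2+o(t_k)$. Stationarity of $\bar x$ gives $\nabla f(x_k+d_k)=O(\|w_k\|)$ and $f(x_k+d_k)-f(\bar x)=O(\|w_k\|^2)$. By Claim 2,
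$$f(x_k+d_k)-f(x_k)=-\tfrac12t_k+o(t_k),\qquad\langle\nabla f(x_k+d_k),d_k\rangle=o(t_k).$$
Since $c<1/2$ and $c'>0$, property (H3) eventually applies.

**Claim 4.** *The whole sequence converges Q-superlinearly.*

By Claims 2 and 3, $r_{k+1}/r_k\to0$ along every subsequence with $r_k\to0$. Hence there is $\delta>0$ such that $r_k\le\delta$ implies $r_{k+1}\le r_k/2$; otherwise the violating indices would contain such a subsequence. Some iterate satisfies $r_k\le\delta$, so $r_k\to0$. Claims 2 and 3 now apply to the whole sequence. ∎

The same proof gives the rate in [8, Corollary 4.3], where the error is controlled only along the step.

**Corollary 4.3.** *Proposition 4.2 remains true if, instead of (4.3), each $D^*\nabla f(x_k)$ is positive semidefinite and*
$$d_H\big(D^*\nabla\hat f(x_k)(d_k),\,D^*\nabla f(x_k)(d_k)\big)=o(\|x_k-\bar x\|).$$

*Proof.* At iterates near $\bar x$, the conclusion of Claim 1 follows from (2.1) and Lemma 2.1. Estimate (4.4) becomes $\|g_k+H_kd_k\|=o(\|d_k\|+r_k)$, which suffices for Claim 2. The rest is unchanged. ∎

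**Proposition 4.4 (Tilt stability).** *Under the assumptions of Proposition 4.2, with any $c\in(0,1)$, the point $\bar x$ is a tilt-stable local minimizer with modulus $\kappa$ in each of the following cases:*

- *(a) $e(\bar x)<1/\kappa$, which always holds for the exact method;*
- *(b) $\bar x$ is a local minimizer, which always holds if $f$ is convex;*
- *(c) $\nabla f$ is semismooth$^*$ at every point near $\bar x$.*

*Proof.* It suffices to show that $\nabla^2f\succeq0$ almost everywhere near $\bar x$. Lemma 2.1 then gives $\nabla^2f\succeq I/\kappa$ almost everywhere, so $f$ is $(1/\kappa)$-strongly convex on a ball about $\bar x$. The minimizer of $f-\langle v,\cdot\rangle$ on this ball is unique, is $\kappa$-Lipschitz in $v$, and equals $\bar x$ for $v=0$.

In case (a), Claim 1 applies at $\bar x\in\Omega$. Since $\overline\nabla^2f$ is locally bounded with closed graph, all Hessians near $\bar x$ are positive definite. Cases (b) and (c) are treated in Appendix B. ∎

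Tilt stability is asserted in [8] without any of (a)–(c). Claim 1 of the proof there takes $v\in D^*\nabla f(\bar x)(u)$ and approximates $\langle v,u\rangle$ by $\langle v_k,u\rangle$ with $v_k\in D^*\nabla\hat f(x_k)(u)$. Such $v_k$ need not exist. Take $f(x)=\hat f(x)=\frac12x^2+\frac12\max\{x,0\}^2$, $C_1=C_2=0$ and $x_0>0$. All iterates are positive, so $D^*\nabla\hat f(x_k)(1)=\{2\}$, whereas $1\in D^*\nabla f(0)(1)$.

If the error bound of [8] is read as holding at $\bar x$ as well, then $e(\bar x)=0$ and case (a) gives the assertion in full. If it holds only along the iterates and both (a) and (c) fail, we do not know whether $\bar x$ must be a local minimizer. The superlinear rate holds regardless.

## 5 Conclusion

The convergence of the NCN method can be proved with symmetric matrices and elementary calculus. The eigenvalue gap gives the step estimate, and the Euler identity gives acceptance of the unit step. Limiting second-order objects with a similar symmetry underlie Gfrerer's globalization of a different semismooth$^*$ Newton method [4]. Our local argument uses only (H3) and the inclusion $x_k\in\Omega$, so it also applies to the regularized Armijo and Wolfe methods of [9] and [1]. It would be interesting to know whether conditions (a)–(c) can be dropped from Proposition 4.4.

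## Appendix A: Two Counterexamples

Both examples use the exact method on a convex, coercive function of one variable.

**Example A.1 (A nonstationary accumulation point for $p=1$).** Put $s_j:=4^{-j-1}$ for $j\ge0$. Define $f$ by $f(0)=0$ and
$$f'(x):=\begin{cases}\min\{x,(x+1)/2\},&x\ge0,\\-s_j,&x\in[-3s_j/2,-s_j/2],\\-s_0,&x\le-3s_0/2,\end{cases}$$
with affine interpolation, of slope $6$, on the remaining intervals. Then $f'$ is nondecreasing and Lipschitz. Take $p=1$, $c=1/5$, $C_1=1$, $C_2=0$ and $M_1=1$. We show that the algorithm can generate
$$x_{2j}=2+s_j,\qquad x_{2j+1}=-s_j.$$

For $k=2j$ we have $g_k=(3+s_j)/2$ and $f''(x_k)=1/2$. The direction $d_k=-2-2s_j$ solves (3.3) if
$$\mu_kR_k=\frac{3+s_j}{4(1+s_j)}-\frac12\in\Big[\frac3{20},\frac14\Big].$$
The unit step is accepted because $t_k<5$ and $f(x_k)-f(x_{k+1})\ge\frac74-\frac1{16}>1$.

For $k=2j+1$ we have $g_k=-s_j$, and $f''=0$ near $x_k$. The direction $d_k=2+s_j+s_{j+1}$ solves (3.3) if $R_k=1/(\theta_kqd_k)$. The unit step is accepted because $t_k<3s_j$ and
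$$f(x_{k-1})-f(x_{k+1})\ge\tfrac32(s_j-s_{j+1})>s_j.$$

Whatever rule selects $\theta_k$, these $R_k$ stay in a compact subset of $(0,\infty)$. Near the accumulation point $\bar x=2$, the derivative $f'$ is affine with slope $1/2$. All hypotheses of [8, Propositions 4.1 and 4.2] therefore hold, yet $f'(\bar x)=3/2$.

**Example A.2 (No superlinear rate for $c\ge1/2$).** Let $f(x)=x+e^{-x}$, $p=1$, $R_k=1$, $\eta_2q\le1/4$ and $C_1=C_2=0$. At a small iterate $x>0$, the direction is $-s$ with
$$s=\frac{f'(x)}{e^{-x}+\mu}=x+o(x),\qquad\mu\le x/4.$$
Since $e^s\ge1+s+s^2/2+s^3/6$,
$$f(x-s)-f(x)+\tfrac12f'(x)s\ge\tfrac12s^2\big(\tfrac13e^{-x}s-\mu\big)>0.$$
For $c\ge1/2$ the unit step is thus rejected, and $\alpha_k\le\beta$. If $x_0>0$ is small enough, induction gives $\frac12(1-\beta)x_k\le x_{k+1}<x_k$ for all $k$. The iterates tend to $0$ by Proposition 4.1, but not superlinearly.

## Appendix B: Remaining Cases of Proposition 4.4

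Case (b) is a special case of [2, Conjecture 4.7], which Ouyang and Milzarek [12] proved for definable functions. Here Lemma 2.2 allows a direct argument.

*Proof of case (b).* Normalize so that $\bar x=0$ and $f(0)=0$, and let $l$ be a Lipschitz constant of $\nabla f$ near $0$. By (2.2) and Lemma 2.1, $\|\nabla f(x)\|\ge\|x\|/(2\kappa)$ for small $x$. Local minimality and the descent lemma give
$$0\le f\big(x-\nabla f(x)/l\big)\le f(x)-\|x\|^2/(8l\kappa^2).$$
Define $\phi_y(x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. By Lemma 2.2, $\phi_0(x)=f(x)+o(\|x\|^2)$. So we can fix $r>0$ such that $\phi_0>0$ on the sphere $\|x\|=r$ and (2.3) is available on $\mathbb B_r(0)$.

For $y$ near $0$, the function $\phi_y$ is still positive on this sphere, while $\phi_y(y)=0$. It therefore attains its minimum over $\mathbb B_r(0)$ at an interior point $x$. Applying (2.3) with $v=y-x$, we get
$$0\le\phi_y(x_t)-\phi_y(x)=\phi_x(x_t)-t\|y-x\|^2=O(t^2)-t\|y-x\|^2.$$
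Hence $x=y$, and so $\phi_y\ge0$ on $\mathbb B_r(0)$. This is the gradient inequality for $f$, which is thus convex near $0$. ∎

Case (c), unlike the rest of the paper, relies on two deep theorems.

- A continuous open mapping from a domain in $\mathbb R^n$ to $\mathbb R^n$ with discrete fibers is either sense-preserving or sense-reversing. In particular, its Jacobian determinant cannot take both signs. This follows from the Černavskii–Väisälä theorem [15].
- If $f$ is $C^{1,1}$ on a domain and $\det\nabla^2f$ has one sign and is bounded away from zero almost everywhere, then the number of negative eigenvalues of $\nabla^2f$ is constant almost everywhere [7, Theorem 1.1]. The case we need, where this number is zero, is credited there to Šverák.

*Proof of case (c).* On a small open ball $U$ about $\bar x$, the mapping $\nabla f$ is open by metric regularity. For $z\in U$, condition (2.2) at $z$ and Lemma 2.1 give
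$$\|\nabla f(x)-\nabla f(z)\|\ge\big(1/\kappa-o(1)\big)\|x-z\|\quad\text{as }x\to z,$$
so its fibers are discrete. Lemma 2.1 also gives $|\det\nabla^2f|\ge\kappa^{-n}$ almost everywhere. By the two theorems, the number of negative eigenvalues is constant almost everywhere in $U$. By (4.3) and Claim 1, the Hessians are positive definite near some iterate in $U$, so this number is zero. ∎
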